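\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computational Complexity of Adaptive Sample Size Methods\\ with Centered Warm Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sample size methods solve an empirical risk minimization (ERM) problem on a small sample, double the sample, and restart from the previous solution. We ask whether that solution is the right point to pass on when the loss is convex but not strongly convex. It is not. Starting from the exact minimizer of the previous sample, every first-order method can need $\Omega(d\log n)$ iterations on $n$ samples in dimension $d$, as many as from a cold start. We show that a stage should instead pass on a center of its set of statistically accurate solutions, together with one scale per coordinate. Then $O(d\log d)$ expected iterations per stage suffice, whatever the sample size and the conditioning, and without smoothness. The full training set is solved to its statistical accuracy in $O(d\log d)$ passes. No deterministic method with growing samples improves this bound, and randomization saves at most a factor $\log d$.
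\end{abstract}

\section{Introduction}
A learning algorithm minimizes an empirical risk as a substitute for an expected risk that it cannot evaluate. On $n$ samples the two risks differ by a statistical accuracy $V_n$, which is therefore a natural target for the optimization error. The empirical risks of a sample and of its first half also differ by $O(V_n)$, so work done on the half should be reusable on the whole.

The cost of reaching this target is usually counted in gradient evaluations. For a general convex loss with $d$ parameters and $N$ samples, the center of gravity method needs $O(d\log(\Gamma/V_N))$ passes over the data, where $\Gamma$ is the range of the risk. At high accuracy this number of iterations is optimal from a cold start \cite{NY,BGP}, even for smooth functions \cite{OG}. The same logarithm appears when cutting planes are computed from large batches \cite{GGE}. Stochastic gradient descent makes one pass, but its guarantee is proportional to the Lipschitz constant times the diameter of the domain, and can be far above $V_N$.

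Adaptive sample sizes remove the logarithm when there is curvature \cite{DLH,MR}. For smooth convex losses, Mokhtari and Ribeiro \cite{MR} create curvature with a regularizer of order $V_n$, and their accelerated method makes $O(V_N^{-1/2})$ passes. Their variance-reduced variant, and the Newton and quasi-Newton variants \cite{AdaN,JM}, are much faster, but need smoothness and samples that are large relative to a condition number. A logarithm is likewise removed under strong convexity in \cite{PJ}, for gradients whose price grows with their accuracy. AlQuabeh, AlBreiki and Azizov \cite{AAA} proposed that a number of iterations independent of $n$ suffices at each stage without strong convexity. Their argument supposes that $T$ iterations multiply the initial optimality gap by $T^{-\zeta}$. The usual sublinear rates involve the initial distance instead of the initial gap, so the proposal remains unproved.

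This paper asks what one stage must hand to the next for such a bound to hold. The answer is summarized below, where the entries are worst-case expected numbers of iterations on $n$ samples, for large $n$ and fixed $\Gamma/V_1$.
\begin{center}
\begin{tabular}{lll}
\hline
Passed to the next stage & Iterations & \\
\hline
nothing & $\Theta(d\log n)$ & \cite{NY,BGP,OG}\\
the exact ERM solution & $\Theta(d\log n)$ & Theorem \ref{th:min}\\
a centered point & $O(d\log d+d\log\log n)$ & Corollary \ref{cor:point}\\
a centered point and $d$ scales & $O(d\log d)$ & Corollary \ref{cor:total}\\
\hline
\end{tabular}
\end{center}
Theorem \ref{th:low} shows that $d\log d$ is the best bound independent of the sample size for deterministic methods with growing samples, even if they remember everything.

Several ideas come from earlier work. For interior-point methods it is known that a well-centered point is a better warm start than an optimal one \cite{Gon,YW}. Random walks can follow a slowly changing log-concave density at a cost polynomial in $d$ \cite{KV,NR}. Our Lemma \ref{lem:frame} is a polar form of the box construction of Betke and Henk \cite{BH}, and Lemma \ref{lem:round} combines Lenstra's simplex enlargement \cite{Len} with shallow cuts \cite{GLS}. The lower bounds use nested signs as in \cite{NY,BGP}, random offsets against smoothing as in \cite{OG}, and the device of answering a deterministic algorithm as a ball would \cite{BF}. To our knowledge, the resulting $\Theta(d\log d)$ complexity and the separation between minimizers and centers are new.

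\section{Problem Definition}
Let $\cH\subset\R^d$, $d\ge2$, be a known convex body, that is, a compact convex set with nonempty interior. For a loss $\ell(\cdot;z):\R^d\to\R$ and i.i.d.\ samples $z_1,\dots,z_N$, the expected and empirical risks are
\[
L(w)=\E\,\ell(w;z),\qquad L_n(w)=\frac1n\sum_{j=1}^n\ell(w;z_j).
\]
We write $f^*=\min_\cH f$ and $\Gamma=\max_\cH L-L^*$.

\subsection{Computational Complexity}
In one \emph{iteration}, a method chooses $n\le N$ and $w\in\cH$, and receives $L_n(w)$ and a subgradient of $L_n$ at $w$. This costs $n$ gradient evaluations, and a \emph{pass} is $N$ gradient evaluations. Other computation is free. A method has \emph{growing samples} if $n$ never decreases from one iteration to the next.

\subsection{Statistical Accuracy}
A point $w\in\cH$ is \emph{statistically accurate} for $L_n$ if $L_n(w)-L_n^*\le V_n$, with $V_n$ as below. The upper bounds use only the first two of the following assumptions. The lower bounds hold under all three.

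\begin{assumption}[Convexity]\label{as:1}
Every $\ell(\cdot;z)$ is convex.
\end{assumption}
\begin{assumption}[Uniform convergence]\label{as:2}
For known $\gamma>0$ and $\alpha\in(0,1/2]$ and all $n$,
\[
\E\sup_{w\in\cH}|L_n(w)-L(w)|\le V_n:=\gamma n^{-\alpha}.
\]
\end{assumption}
\begin{assumption}[Regularity]\label{as:3}
Every $\ell(\cdot;z)$ is $2$-Lipschitz and has a $1$-Lipschitz gradient.
\end{assumption}

\section{Methodology}
We first identify a property of a warm start that survives when the sample doubles. We then show that a stage can both exploit and restore this property. Two classical facts about a convex body $P$ with centroid $b$ are used. Every closed halfspace containing $b$ contains at least a fraction $1/e$ of $\vol P$ \cite{Gru}, and $-(P-b)\subset d(P-b)$ (Minkowski).

\subsection{Adaptive Sample Size}
For a convex $f:\R^d\to\R$, a point $c\in\cH$ and $\epsilon>0$, define the convex body
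\[
K(f,c,\epsilon)=\{v:\ c+v\in\cH,\ f(c+v)\le f(c)+\epsilon\}.
\]
By convexity,
\begin{equation}\label{eq:dil}
K(f,c,t\epsilon)\subset t\,K(f,c,\epsilon)\qquad(t\ge1).
\end{equation}
Let $E_i=\mathrm{span}(e_1,\dots,e_i)$. The $i$th \emph{height} of a convex body $K\ni0$ is
\[
h_i(K)=\max\{\ip{e_i}{v}:v\in K\cap E_i\}.
\]
Heights are monotone and positively homogeneous in $K$.

\begin{definition}
Let $s\ge1$. A pair $(c,r)\in\cH\times(0,\infty)^d$ is an \emph{$s$-centered start} for $(f,\epsilon)$ if, with $K=K(f,c,\epsilon)$,
\[
f(c)-f^*\le s\epsilon,\qquad -K\subset sK,\qquad r_i/s\le h_i(K)\le sr_i\quad(1\le i\le d).
\]
\end{definition}
The middle condition is the centering, and it implies that $0$ is interior to $K$. The pair consists of only $2d$ numbers. No matrix is stored, although $K$ may be arbitrarily thin in oblique directions.

\begin{theorem}\label{th:transfer}
Let $f,g$ be convex with $\sup_\cH|f-g|\le\delta$. Let $0<\epsilon'\le\epsilon$ and $A=(\epsilon+2\delta)/\epsilon'$. Every $s$-centered start for $(f,\epsilon)$ is an $A^2s$-centered start for $(g,\epsilon')$.
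\end{theorem}
\begin{proof}
Put $K=K(f,c,\epsilon)$ and $K'=K(g,c,\epsilon')$. By \eqref{eq:dil},
\[
K\subset K(g,c,\epsilon+2\delta)\subset AK',\qquad K'\subset K(f,c,\epsilon'+2\delta)\subset AK.
\]
Hence the heights of $K$ and $K'$ agree within a factor $A$, and $-K'\subset-AK\subset AsK\subset A^2sK'$. Finally, $g(c)-g^*\le s\epsilon+2\delta\le As\epsilon'$.
\end{proof}

For consecutive stages $m\le n\le2m$, take $(f,\epsilon)=(L_m,V_m)$, $(g,\epsilon')=(L_n,V_n)$ and $\delta=\sup_\cH|L_m-L_n|$. Assumption \ref{as:2} gives
\begin{equation}\label{eq:A}
\E A\le(3V_m+2V_n)/V_n<7.
\end{equation}
Thus a doubling typically changes $s$ by a constant factor. The next task is to stop these factors from accumulating.

\subsection{Computational Complexity}
The first lemma recovers the shape of $K$ from a centered start, up to a volume ratio $(ds)^{O(d)}$.

\begin{lemma}\label{lem:frame}
Given an $s$-centered start for $(f,\epsilon)$, with $s$ unknown, $O(d\log(ds))$ iterations produce a simplex $\Sigma_0$ and a parallelepiped $\Pi=-\Pi$ such that
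\[
\Sigma_0\subset K\subset s\Pi,\qquad \vol\Pi=4^dd!\,\vol\Sigma_0 .
\]
\end{lemma}
\begin{proof}
Evaluate $f(c)$. For $i=1,\dots,d$ we construct $v_i\in e_i+E_{i-1}$ and $a_i\in\R^d$ with $\ip{a_i}{v_i}=1$ and $\ip{a_j}{v_i}=0$ for $j<i$. These triangular relations imply that the map $v\mapsto(\ip{a_j}{v})_{j\le i}$ has determinant one on $E_i$. In particular $v_{i+1}$ exists and is determined by $a_1,\dots,a_i$.

Given $v_i$, find the integer $k_i$ for which $t_i=2^{k_i}r_i$ satisfies $t_iv_i\in K$ and $2t_iv_i\notin K$. Doubling and then bisecting the exponent takes $O(\log(2+|k_i|))$ iterations. If $c+2t_iv_i\in\cH$, let $a_i$ be the subgradient there. Otherwise let $a_i$ strictly separate this point from $\cH$. In both cases $\ip{a_i}{v-2t_iv_i}<0$ for all $v\in K$. Taking $v=0$ shows $\ip{a_i}{v_i}>0$, and we rescale $a_i$ to make this product one. Since $-K\subset sK$, we obtain $|\ip{a_i}{v}|\le2st_i$ on $K$. The sets
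\[
\Sigma_0=\mathrm{conv}(0,t_1v_1,\dots,t_dv_d),\qquad \Pi=\{v:|\ip{a_i}{v}|\le2t_i\text{ for all }i\}
\]
have volumes $\prod_i t_i/d!$ and $\prod_i4t_i$, as required.

It remains to bound $k_i$. Write $h_j=h_j(K)$. The origin and points attaining $h_1,\dots,h_i$ span a simplex in $K\cap E_i$, so
\[
\frac1{i!}\prod_{j\le i}h_j\le\vol_i(K\cap E_i)\le\prod_{j\le i}4st_j .
\]
Also $t_j\le h_j$ for every $j$. Therefore $(4sd)^{-d}\le t_i/h_i\le1$, and $|k_i|\le\log_2s+d\log_2(4sd)$.
\end{proof}

The second lemma turns a volume ratio into a containment.

\begin{lemma}\label{lem:round}
Let $D\subset\cH$ be a known convex body, and suppose $B=\{w\in D:f(w)\le\theta\}$ contains a known simplex $\Sigma$ of positive volume, where $\theta$ is given. Then $O(1+\log(\vol D/\vol\Sigma))$ iterations produce a simplex $\Sigma'\subset B$ whose centroid $c'$ satisfies $B-c'\subset13d^2(\Sigma'-c')$.
\end{lemma}
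\begin{proof}
Maintain $\Sigma\subset B\subset P$, starting from $P=D$. Let $b$ be the centroid of $P$, let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $\Sigma$, and put $t=1/(2d)$. As long as some point $y=(1-t)b+tp$ with $p\in P$ has $|\lambda_j(y)|\ge2$ for some $j$, query $y$.

If $y\in B$, replace the $j$th vertex of $\Sigma$ by $y$. This at least doubles $\vol\Sigma$. Otherwise the subgradient at $y$ gives a cut through $y$ that keeps $B$, and we apply it to $P$. The point $y$ is the centroid of $(1-t)P+tp\subset P$, so the cut removes at least a fraction $(1-t)^d/e\ge1/(2e)$ of $P$. In either case the ratio $\vol P/\vol\Sigma\ge1$ falls by a constant factor, which bounds the number of iterations.

At termination, every $p\in P$ satisfies $\lambda_j(p)=2d\lambda_j(y)-(2d-1)\lambda_j(b)\ge-8d$ for all $j$. These inequalities describe the dilate of $\Sigma$ about its centroid by the factor $1+8d(d+1)\le13d^2$.
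\end{proof}

\begin{theorem}\label{th:stage}
There is a deterministic procedure which, given $\epsilon$ and an $s$-centered start for $(f,\epsilon)$ with $s$ unknown, makes $O(d\log(ds))$ iterations and returns a $50d^4$-centered start $(c',r')$ for $(f,\epsilon)$ with $f(c')-f^*\le\epsilon$.
\end{theorem}
\begin{proof}
Translate so that $c=0$, put $M=f(0)+\epsilon$, and apply Lemma \ref{lem:frame}. For $S=4d,(4d)^2,(4d)^4,\dots$ run the following round on $D=\cH\cap S\Pi$. Whenever a test fails, move to the next $S$. Note that $\vol D\le S^{2d}\vol\Sigma_0$.

\emph{Step 1: minimize on $D$.} Test that $\Sigma_0\subset D$. Starting from $D$, make $\lceil7d\ln S\rceil$ center of gravity cuts: query the centroid $b$ of the current body and discard the points $w$ with $\ip{a}{w-b}>0$, where $a$ is the subgradient. Let $\bar w$ be the best of $0$ and the queried points, and let $w_D$ minimize $f$ on $D$. We claim that
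\begin{equation}\label{eq:cog}
(S-1)\bigl(f(\bar w)-f(w_D)\bigr)\le M-f(\bar w).
\end{equation}
This is clear if a subgradient vanishes. Otherwise the remaining volume is less than $S^{-3d}\vol D\le S^{-d}\vol\Sigma_0$, so some point of $(1-1/S)w_D+\Sigma_0/S$ was discarded. Hence $f(\bar w)\le(1-1/S)f(w_D)+M/S$, which is \eqref{eq:cog}. Now test that $M-f(\bar w)\le(S-1)\epsilon/2$. If so, $f(\bar w)\le f(w_D)+\epsilon/2$.

\emph{Step 2: center.} By the last test, $B=\{w\in D:f(w)\le f(\bar w)+\epsilon/2\}$ contains the simplex $(1-1/S)\bar w+\Sigma_0/S$. Lemma \ref{lem:round} gives $\Sigma'$ and $c'$ in $O(d\log S)$ iterations. Put $\Delta=\Sigma'-c'$.

\emph{Step 3: verify.} Test that $c'+50d^3\Delta$ lies in the interior of $S\Pi$. If so, return $c'$ and $r'_i=h_i(\Delta)$.

We show that any returned pair is correct. On $B'=\{w\in D:f(w)\le f(c')+\epsilon\}$ we have $f\le f(\bar w)+3\epsilon/2$, so $B'-\bar w\subset3(B-\bar w)$ by convexity. Since $\bar w\in B$ and $-\Delta\subset d\Delta$,
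\[
B'-c'\subset3(B-c')-2(\bar w-c')\subset13d^2(3+2d)\Delta\subset50d^3\Delta .
\]
Let $K'=K(f,c',\epsilon)$. The convex set $c'+K'$ meets $S\Pi$ exactly in $B'$, which avoids the boundary of $S\Pi$ by Step 3. Hence $c'+K'=B'$. In particular $D$ contains the minimizers of $f$ on $\cH$, so $f(w_D)=f^*$ and $f\le f^*+\epsilon$ on $B$. It follows that $f(c')\le f^*+\epsilon$ and $\Delta\subset K'\subset50d^3\Delta$. These inclusions give the bounds on the heights, and also $-K'\subset50d^4K'$.

Finally, every test succeeds once $S>101d^3s$. The first holds because $\Sigma_0\subset K\subset\cH\cap s\Pi$. The second holds because $M-f(\bar w)\le(s+1)\epsilon$. For the third, $f(\bar w)\le f(0)$ gives $B\subset K\subset s\Pi$, so $c'+50d^3\Delta\subset(1+100d^3)s\Pi$. A round costs $O(d\log S)$ iterations and $\log S$ doubles between rounds, so the total is $O(d\log(ds))$.
\end{proof}

The quality of the output does not depend on the quality of the input, and the tests serve as a stopping criterion that needs no knowledge of $f^*$. An unusual sample can therefore slow one stage down, but it cannot damage later stages. The full scheme is Algorithm \ref{alg}.

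\begin{algorithm}[h]
\caption{Adaptive sample size with centered warm starts}\label{alg}
\begin{algorithmic}
\Require $\cH$, $N$, and the accuracies $V_n$
\State $c\gets$ centroid of $\cH$;\quad $r_i\gets h_i(\cH-c)$ for $i=1,\dots,d$
\For{$j=0,1,\dots,\lceil\log_2N\rceil$}
\State $n\gets\min(2^j,N)$
\State $(c,r)\gets$ output of Theorem \ref{th:stage} for $(L_n,V_n)$, started from $(c,r)$
\EndFor
\State \Return $c$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:total}
Under Assumptions \ref{as:1} and \ref{as:2}, every stage of Algorithm \ref{alg} returns a statistically accurate point, for every realization of the data. Each stage after the first makes $O(d\log d)$ iterations in expectation. The expected total number of gradient evaluations is
\[
O\bigl(Nd\log d+d\log(1+\Gamma/\gamma)\bigr),
\]
with absolute constants.
\end{corollary}
\begin{proof}
By Theorems \ref{th:transfer} and \ref{th:stage}, a stage after the first starts with $s=50d^4A^2$. Jensen's inequality and \eqref{eq:A} give $\E\log(ds)=O(\log d)$. The initial pair is $d$-centered for the constant function $L^*$ with tolerance $V_1=\gamma$. Theorem \ref{th:transfer} transfers it to $L_1$ with $\E A\le3+2\Gamma/\gamma$, and iterations on $L_1$ have unit cost. The sample sizes sum to at most $3N$.
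\end{proof}

If only a point may be passed on, as in \cite{AAA}, the scales can be dropped at a small price.

\begin{corollary}\label{cor:point}
If each stage after the first uses the fixed scales $r_i=h_i(\cH-\cH)$, its expected number of iterations is $O(d\log d+d\log\log(4+\Gamma/V_n))$.
\end{corollary}
\begin{proof}
Let $c$ be the output for $L_m$, and put $K=K(L_m,c,V_m)$ and $R=1+(\max_\cH L_m-L_m^*)/V_m$. By \eqref{eq:dil}, $\cH-c\subset RK$, so $K\subset\cH-\cH\subset100d^4RK$. The scales are used only in the searches of Lemma \ref{lem:frame}, where the bound on $|k_i|$ now grows by $\log_2(100d^4R)$. Since $\E R\le3+\Gamma/V_m$, Jensen's inequality gives the claim.
\end{proof}

\section{Lower Bounds}
This section compares Algorithm \ref{alg} with arbitrary methods on constructed problems, all built from one random function.

\subsection{A Hard Cone}
Let $k,p$ be positive integers with $kp\ge2$, and put $\rho=16^{-p-2}$ and $\eta=(\rho/(kp))^2$. For $i\le k$ and $j\le p$, draw independent uniform signs $\sigma_{ij}$ and uniform offsets $b_{ij}\in[1/2,2/3]$. For $(x,y)\in\R\times\R^k$ define
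\begin{gather*}
c_{ij}=\sum_{1\le l<j}\sigma_{il}4^{-l},\qquad
\psi_{ij}(x,y)=4^{-j}\bigl(b_{ij}4^{-j}x-\sigma_{ij}(y_i-c_{ij}x)\bigr),\\
\Psi=\max_{i,j}\psi_{ij},\qquad \Phi=\max\{\rho,\ \|y\|_\infty-x,\ \Psi\}.
\end{gather*}
Let $y^*_i=c_{i,p+1}$. Then $\|y^*\|_\infty\le1/3$ and $\sigma_{ij}(y_i^*-c_{ij})\ge\frac23 4^{-j}$. Hence $\Phi$ takes its minimum value $\rho$ on the ray $\{(x,xy^*):x\ge0\}$. We also have
\begin{equation}\label{eq:psi}
|\psi_{ij}(x,y)|\le\|y\|_\infty/4+|x|/8.
\end{equation}
A \emph{local query} at a point reveals $\Phi$ on the $\ell_\infty$ ball of radius $\eta$ about that point. Call $(x,y)$ \emph{good} if $x\ge1/4$ and $\Phi(x,y)\le3\rho$.

\begin{lemma}\label{lem:cone}
A randomized algorithm making at most $Q$ local queries outputs a good point with probability at most $3(Q+1)/(kp)$.
\end{lemma}
\begin{proof}
Fix the randomness of the algorithm. We first simulate local queries with a weaker oracle. By \eqref{eq:psi}, $\Psi\le\|y\|_\infty-x$ when $x\le0$, and $\Psi\le\frac14(\|y\|_\infty-x)+\frac34\rho$ when $0\le x\le2\rho$. Queries with $x<\rho$ can thus be answered without knowing $\Psi$. For a query with $x\ge\rho$, the simulator receives only the lexicographically first form $\psi_{ij}$ attaining $\Psi$ there. It answers as if the forms received so far were the only ones.

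By \eqref{eq:psi}, this answer is exact unless some form still not received is within $\eta$ of $\Psi$ at the query. Fix such a form $\psi_{ij}$ and the index of the query. The simulation with $\psi_{ij}$ deleted does not depend on $b_{ij}$, and it agrees with the original simulation until $\psi_{ij}$ is received. The coefficient of $b_{ij}$ at the query is at least $16^{-p}\rho$. So the exceptional event confines $b_{ij}$ to an interval of length at most $16^p\eta/\rho$ that is independent of $b_{ij}$. By a union bound, the simulation errs with probability at most $6Qkp\,16^p\eta/\rho\le Q/(kp)$.

Now condition on all offsets, and expose the signs of each coordinate in increasing order of $j$, only as needed. Consider a query with $x>0$. If $j$ is the first unexposed level of coordinate $i$, the quantity
\[
\theta_i=4^{-j}\bigl(b_{ij}4^{-j}x+|y_i-c_{ij}x|\bigr)
\]
is known. We have $\psi_{ij}\le\theta_i$, with equality with conditional probability at least $1/2$. For $l>j$, the bound $|c_{il}-c_{ij}|\le\frac43 4^{-j}$ gives
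\[
\psi_{il}\le4^{-j-1}\bigl(\tfrac32\,4^{-j}x+|y_i-c_{ij}x|\bigr)\le\theta_i .
\]
Expose the next sign of the first unfinished coordinate with the largest $\theta_i$. Repeat until equality occurs or all signs are exposed. At that moment the first maximizing form is determined by the exposed signs. The expected number of signs exposed is at most two.

Treat an output with $x\ge1/4$ as one more query. If equality occurs there, then $\Psi\ge16^{-p}x/2>3\rho$. A good output therefore requires all $kp$ signs to be exposed. By Markov's inequality this has probability at most $2(Q+1)/(kp)$.
\end{proof}

To obtain smooth losses we use the Moreau envelope
\[
F_\mu(w)=\min_v\{F(v)+\|v-w\|^2/(2\mu)\}.
\]
If $F$ is convex and $G$-Lipschitz, so is $F_\mu$, and $\max\{\inf F,F-\mu G^2/2\}\le F_\mu\le F$. The minimizer $v$, called the proximal point, lies within $\mu G$ of $w$, and $\nabla F_\mu(w)=(w-v)/\mu$ is $1/\mu$-Lipschitz. In particular, the value and gradient of $F_\mu$ at $w$ are determined by $F$ on the ball of radius $\mu G$ about $w$.

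\subsection{The Previous Minimizer}
\begin{theorem}\label{th:min}
There are absolute constants $C,n_0,p_0>0$ with the following property. Let $n=2m\ge\max(n_0,d^8)$. Consider any randomized method that is given a minimizer of $L_m$ and then makes at most $Q$ iterations on $L_n$. There are a problem satisfying Assumptions \ref{as:1}--\ref{as:3} with $\gamma=1$, $\alpha=1/2$, and an event of probability at least $p_0$ on which the minimizer of $L_m$ is unique, such that, conditionally on this event, the output is statistically accurate for $L_n$ with probability at most $C(Q+1)/(d\log n)$.
\end{theorem}
\begin{proof}
Take $k=d-1$, $p=\lfloor(\log_2n)/60\rfloor$ and $\mu=\eta/2$. Let
\begin{equation}\label{eq:pyr}
\cH=\{(x,y):\|y\|_\infty\le x\le1\},
\end{equation}
and let $\ell((x,y);z)=\mu\Phi_\mu(x,y)+zx$, where $z$ is a uniform sign. Since $\Phi$ is $\sqrt2$-Lipschitz, the three assumptions hold. Given the data, an iteration can be simulated by one local query.

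Let $\bar z_j$ be the mean of the first $j$ samples. By the central limit theorem, the event $\{\bar z_m>0,\ \bar z_n\le-2V_n\}$ has probability at least some $p_0>0$ for large $n$. It is independent of $\Phi$, and on it the unique minimizer of $L_m$ is the origin. On this event,
\[
L_n(x,y)-L_n^*=\mu(\Phi_\mu(x,y)-\rho)+|\bar z_n|(1-x).
\]
For large $n$ we have $\mu\rho=\rho^3/(2k^2p^2)\ge16^{-6}n^{-9/20}/(2p^2)\ge V_n$. A statistically accurate point thus has $x\ge1/2$ and $\Phi\le\Phi_\mu+\mu\le3\rho$, so it is good. Apply Lemma \ref{lem:cone}, and fix a realization of $\Phi$ for which the success probability is at most its average.
\end{proof}

From a cold start, the center of gravity method solves these problems in $O(d\log n)$ iterations. The exact previous solution therefore saves only a constant factor. In particular, no first-order method has the gap contraction supposed in \cite{AAA} on all smooth convex problems, even for $d=2$.

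\subsection{Arbitrary Warm Starts}
We now allow a method to keep everything it has seen and to choose its sample sizes adaptively.

\begin{theorem}\label{th:low}
For each $\alpha\in(0,1/2]$ there are $c_\alpha>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $N\ge2^{16/\alpha}$. In each case below there is a problem satisfying Assumptions \ref{as:1}--\ref{as:3}, with $\gamma$ depending only on $d,N,\alpha$, on which the method returns a statistically accurate point for $L_N$ within the budget with probability at most $1/4$.
\begin{enumerate}
\item[(a)] The method has growing samples and uses at most $d^{1/4}$ random bits, $N\le\exp(d^{1/4})$, and the budget is $c_\alpha Nd\log d$ gradient evaluations.
\item[(b)] The method is arbitrary and randomized, and the budget is $c_\alpha Nd$ gradient evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
Stop the method before it exceeds its budget. The losses below satisfy Assumption \ref{as:3} after they and $V_n$ are multiplied by a constant depending only on $d,N,\alpha$, so we ignore this normalization. In both parts $k=d-1$ and $z$ is Bernoulli with mean $q$, where $Nq\ge1024$ depends only on $\alpha$. We have
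\begin{equation}\label{eq:bern}
\E|\bar z_n/q-1|\le\min\{2,(nq)^{-1/2}\}\le2(nq)^{-\alpha}.
\end{equation}
Call an iteration \emph{early} if $n\le1/(10q)$, and \emph{late} otherwise. Let $\mathcal E$ be the event that $z_j=0$ for all $j\le1/(10q)$ and that $\theta:=\bar z_N/q$ lies in $[1/2,3/2]$. A union bound and Chebyshev's inequality give $\Pr(\mathcal E)\ge0.89$.

(a) Take $p=\lfloor(\log_2d)/30\rfloor$, $\mu=\eta/(4d)$, $\tau=d^{-1/3}$, $\Lambda=2\tau\sqrt d$ and $q=32^{1/\alpha}/N$. For large $d$ we have $\Lambda\tau=2d^{-1/6}\le\rho$. Put $H(w)=\max\{\rho,\Lambda\|w\|\}$ and $V_n=2\rho(nq)^{-\alpha}$, and let $\cH$ be the Euclidean unit ball.

For every value of its random bits, run the method until its first late iteration, answering with the value and gradient of $H_\mu$. Let $\cA$ be the set of unit directions of all nonzero queries in these runs. For $c_\alpha\le1$ we have $|\cA|\le2^{d^{1/4}}Nd^2$.

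Draw $\Phi$ and an independent uniformly random orthonormal basis $u_0,\dots,u_k$. Use the coordinates $x=\ip{u_0}{w}$ and $y_i=\sqrt d\,\ip{u_i}{w}$, and define
\[
F(w)=\max\Bigl\{\Phi(x,y),\ \Lambda\max_{a\in\cA}\ip{a}{w}\Bigr\},\qquad
\ell(w;z)=F_\mu(w)-\rho zx/q .
\]
Assumption \ref{as:2} follows from \eqref{eq:bern}. The function $F$ is $2\sqrt d$-Lipschitz. Hence $F\le F_\mu+\eta$, and, given the basis and the data, an iteration can be simulated by one local query.

Let $w^\circ\in\cH$ have coordinates $(1/2,y^*/2)$. Let $\mathcal G$ be the event that $|\ip{a}{v}|\le\tau$ for all $a\in\cA$ and $v\in\{u_0,\dots,u_k,w^\circ\}$. By the standard bound on spherical caps, $\mathcal G$ fails with probability at most $2(d+1)|\cA|e^{-d\tau^2/2}$, which is below $0.01$ for large $d$. We establish two facts on $\mathcal E\cap\mathcal G$.

First, the early iterations return the answers of $H_\mu$. Fix $a\in\cA$. On the ray $\{ta:t\ge0\}$, the nonconstant pieces of $\Phi$ are at most $\|y\|_\infty+|x|\le\Lambda t$. So the function $H^a(w)=\max\{\rho,\Lambda\ip{a}{w}\}$ lies below both $F$ and $H$, and equals both on the ray. For $w$ on the ray, the proximal point for $H^a$ is on the ray, and it is therefore also the proximal point for $F$ and for $H$. Thus $F_\mu$ and $H_\mu$ agree at $w$ in value and gradient. The same holds at the origin, which minimizes both. Since $L_n=F_\mu$ in early iterations, the claim follows by induction.

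Second, a statistically accurate point is good. We have $F_\mu(w^\circ)=\rho$ because $\Lambda\tau\le\rho$, and $V_N=\rho/16$. Comparison with $w^\circ$ gives
\[
0\le F_\mu(w)-\rho\le\rho\theta(x-1/2)+\rho/16 .
\]
Hence $x\ge3/8$ and $\Phi(x,y)\le F_\mu(w)+\eta\le3\rho$.

Consider the algorithm that draws the basis, the data and the random bits itself, answers early iterations with $H_\mu$, and answers late iterations with local queries. The samples are growing, so no early iteration follows a late one, and this algorithm reproduces the true run on $\mathcal E\cap\mathcal G$. It makes $Q\le10Nq\,c_\alpha d\log d$ local queries. For small $c_\alpha$ and large $d$, the bound of Lemma \ref{lem:cone} is at most $0.1$. The method therefore succeeds with probability at most $0.1+0.11+0.01<1/4$, and we can fix $\Phi$ and the basis accordingly.

(b) Take $p=1$, $\mu=\eta/2$, $q=(16/\rho)^{1/\alpha}/N$ and the domain \eqref{eq:pyr}. The function $g=\Phi_\mu-\rho x$ has $g^*=0$ and $g\le1$ on $\cH$. Let $\ell(\cdot;z)=zg/q$. By \eqref{eq:bern} we can take $V_n=2(nq)^{-\alpha}$, so $V_N=\rho/8$. On $\mathcal E$, early iterations return zero whenever they are made. Moreover, a statistically accurate point has $(\Phi_\mu-\rho)+\rho(1-x)\le\rho/4$, so it is good. There are at most $10Nq\,c_\alpha d$ late iterations, and Lemma \ref{lem:cone} applies as in (a).
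\end{proof}

\section{Discussion}
A number of iterations per stage that is independent of the sample size is achievable for all convex losses with uniform convergence. It comes from the position of the warm start within the set of accurate solutions, since even a zero optimality gap on the previous sample does not provide it. For deterministic methods with growing samples, the optimal number of passes, taken over all sample sizes and apart from the initial stage on one sample, is $\Theta(d\log d)$. Theorems \ref{th:transfer} and \ref{th:stage} also apply outside learning. An $\epsilon$-minimizer of any convex function that changes by at most $\delta$ in the uniform norm can be maintained with $O(d\log(d(1+\delta/\epsilon)))$ queries per change.

The gain over a cold start is a factor $\log(\Gamma/V_N)/\log d$, so it concerns low dimension or high accuracy. We count gradient evaluations only. Algorithm \ref{alg} uses exact centroids, and we have not analyzed the arithmetic cost of approximating them. The lower bounds concern methods that evaluate whole empirical risks, and do not cover incremental methods. For randomized methods the optimal number of passes lies between $d$ and $d\log d$, and we have not determined it.

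\end{document}
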